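# Exact Computational Thresholds for Implicit Poisoning Attacks: How Much Influence Makes Forcing a Policy Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit poisoning attack forces a target policy on a reinforcement learner by changing the policy of the learner's peer. Mohammadi et al. (2023) showed that deciding whether such an attack exists is NP-hard, but tractable in ergodic environments where the peer has no effect on transitions. We determine the boundary between these two results.

Let rewards lie in $[0,1]$, let $\gamma$ be the discount factor, and let the peer affect each transition with probability at most $\iota$. We give an explicit threshold $\delta_0(\gamma,\iota)$ for the margin in $Q$-value by which the best attack favors the target actions. If a fixed margin above $\delta_0$ is promised, a forcing attack can be found in polynomial time. For any promised margin below $\delta_0$, this is NP-hard. The threshold equals $\gamma$ for $\iota\ge 1/2$ and is asymptotic to $2\gamma\iota/(1-\gamma)^2$ as $\iota\to0$.

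We also study the relaxed goal of making the target nearly optimal. On feasible ergodic instances, the least suboptimality that a polynomial-time attacker can guarantee is $\min\{2\gamma\iota/(1-\gamma+\gamma\iota),\ \gamma,\ 1/2\}$, up to an arbitrarily small error, unless P = NP.

## 1 Introduction

Work on poisoning in reinforcement learning (RL) has shown that an attacker who edits rewards or transitions can dictate the policy that a learner adopts [2, 3]. Mohammadi et al. [1] proposed a model that needs no such access. Their attacker controls a second agent, the *peer*, and chooses its policy so that the victim's best response is a given *target* policy.

They proved that the feasibility of this attack is NP-hard to decide. They also showed that the problem is a convex program when the environment is ergodic and the peer affects only rewards, and they built a policy search method on this special case. One might hope that attacks remain easy to find when the peer has only a small effect on transitions, or when some attack succeeds by a wide margin. Failing that, one might hope to make the target nearly optimal.

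In this paper, we determine exactly when these hopes are justified. We measure an attack by its *action gap*, the least amount by which a target action beats another action in $Q$-value. With rewards in $[0,1]$, the action gap is at most $1$. Let $\iota$ be the probability with which the peer can affect a transition, and put

$$c(t)=\frac{\gamma t}{1-\gamma+\gamma t},\qquad \ell=c(\min\{2\iota,1\}).$$

Our two thresholds are

$$\delta_0=\frac{\ell}{1-\gamma+\ell},\qquad \tau_0=\min\Big\{2c(\iota),\ \gamma,\ \frac12\Big\}.$$

Our contributions are as follows.

- **Hardness of forcing the target.** For every $\delta\in(0,\delta_0)$, it is NP-hard to distinguish environments with an attack of action gap $\delta$ from environments with no successful attack. For an unrestricted peer, $\delta_0=\gamma$, and three peer actions and two victim actions suffice.
- **A matching algorithm.** Whenever action gap $\delta$ is possible, we efficiently achieve $(\delta-\delta_0)/(1-\delta_0)$, up to an arbitrarily small error. This is positive exactly when $\delta>\delta_0$.
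- **The threshold for the relaxed attack.** When the target can be made optimal in every state, an efficient attacker can make it $(\tau_0+\eta)$-optimal for any $\eta>0$. Making it $(\tau_0-\eta)$-optimal is NP-hard.

The hardness results hold in ergodic environments and for attackers with an unlimited budget. They show that the tractable case of [1] is fragile. For example, $\gamma=0.99$ and $\iota=10^{-4}$ already give $\delta_0\approx0.66$.

### 1.1 Related Work

**Poisoning Attacks in RL.** The closest work is [1], which adapts the adversarial policies of Gleave et al. [4] to training time. Its reduction concerns exact feasibility and relies on states that the attacker can leave unvisited. The $Q$-value margin that we use appears in Ma et al. [2]. Banihashem et al. [5] show that the cost of admissible policy teaching is hard to approximate, and Aguilar Escamilla et al. [6] characterize when rewards can be poisoned in linear MDPs. Both consider direct reward modification. We are not aware of earlier matching approximation bounds for implicit attacks.

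**Commitment in Stochastic Games.** Optimal commitment is NP-hard in several leader–follower models [7, 8]. Gan et al. [9] show that sequential persuasion is tractable against a myopic agent and inapproximable against a far-sighted one. These results concern the leader's payoff, whereas we fix the response to be induced.

**Other Related Work.** Our reductions use Label Cover [10, 11], Fourier decoding [12], the biased long code [13], and hypergraph coloring [14]. Lemma 2 is a routine application of the first three. Our relaxation is of McCormick type [15], and the first phase of our algorithm is optimization-based bound tightening [16]. The box it produces resembles the self-generating sets of Abreu et al. [17]. The function $c$ is the one that appears in the tight simulation lemma [18]. The new ingredients are the shrinking and rounding phases and the environments that match them.

## 2 Implicit Poisoning Attacks

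In this section, we recall the model of [1] and define the quantities in our results.

### 2.1 Multi-Agent Environment

**Environment model.** A two-agent MDP has a finite state set $S$, finite action sets $A_1$ (peer) and $A_2$ (victim), transitions $P(s,a_1,a_2,s')$, victim rewards $R(s,a_1,a_2)\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\sigma$. We assume $|A_2|\ge2$. All inputs and parameters are rational.

**Policies and values.** The peer uses a stationary policy $\pi$, where $\pi(s)$ is a distribution on $A_1$. We extend $R$ and $P$ linearly to mixed peer actions $x$. The target $\pi^\dagger$ is deterministic, and $a^\dagger$ denotes its action in the state under discussion. For a distribution $D$ and a function $f$, we write $Df$ for the expectation of $f$ under $D$. Define

$$q_f(s,x,a)=(1-\gamma)R(s,x,a)+\gamma P(s,x,a)f .$$

The normalized value $v^\pi\in[0,1]^S$ of the target solves $v^\pi(s)=q_{v^\pi}(s,\pi(s),a^\dagger)$. We write $\rho^{\pi,\pi_2}\in[0,1]$ for the normalized return of a victim policy $\pi_2$ from $\sigma$. As in [1], an environment is *ergodic* if, for every $\pi$, the target visits each state with positive probability. This holds whenever $\sigma$ has full support.

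**Influence.** The peer has *influence at most $\iota$* if there are transition kernels $P_0,P_1$ with

$$P(s,a_1,a_2,\cdot)=(1-\iota)P_0(s,a_2,\cdot)+\iota P_1(s,a_1,a_2,\cdot).$$

Such kernels exist exactly when $\sum_{s'}\min_{a_1}P(s,a_1,a_2,s')\ge1-\iota$ for all $s,a_2$, and $P_0$ is then obtained by normalizing these minima. Every environment has influence at most $1$, and $\iota=0$ is the special case solved in [1]. Unlike the influence parameter in the experiments of [1], ours does not restrict the peer's effect on rewards. Throughout, we write

$$\beta=\gamma(1-\iota),\qquad\theta=\gamma\iota,\qquad\text{so that } c(\iota)=\theta/(1-\beta).$$

### 2.2 Problem Statement

Let $\pi^0$ be the peer's default policy. We use the cost norm from the proofs of [1], $\mathrm{Cost}(\pi)=(\sum_s\|\pi(s)-\pi^0(s)\|_1^p)^{1/p}$. The first attack problem is

$$\min_\pi\ \mathrm{Cost}(\pi)\quad\text{s.t.}\quad\rho^{\pi,\pi^\dagger}\ge\rho^{\pi,\pi_2}+\epsilon,\tag{P1}$$

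where $\pi_2$ ranges over deterministic policies that differ from $\pi^\dagger$ in a state that $\pi^\dagger$ visits. We say that $\pi$ *forces* the target if it meets these constraints for some $\epsilon>0$.

The second problem relaxes the attack goal. For tabular policies and an imitation loss $\mathcal L_I$, it reads

$$\min_\pi\ \mathcal L_I(\pi,\pi^0)+\lambda\cdot\mathrm{reg}(\pi),\qquad \mathrm{reg}(\pi)=\max_{\pi_2}\rho^{\pi,\pi_2}-\rho^{\pi,\pi^\dagger}.\tag{P2}$$

We ask when the constraints of (P1) can be met efficiently, and how small $\mathrm{reg}$ can be made efficiently. Define the action gap, in unnormalized $Q$-value units, and its optimum by

$$\mathrm{gap}(\pi)=\min_{s,\ a\ne a^\dagger}\frac{v^\pi(s)-q_{v^\pi}(s,\pi(s),a)}{1-\gamma},\qquad\delta^*=\max_\pi\mathrm{gap}(\pi).$$

A policy with positive gap forces the target, and in ergodic environments the converse holds (Lemma 1).

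## 3 Characterization Results

In this section, we first state the hardness results and then the guarantees that match them. All proofs are in the appendix. We will repeatedly use the identity

$$\frac{\delta-\delta_0}{1-\delta_0}=\delta-\frac{(1-\delta)\,\ell}{1-\gamma}.\tag{1}$$

### 3.1 Computational Complexity

In Theorems 1 and 2, $\gamma\in(0,1)$, $\iota\in(0,1]$ and $\eta>0$ are arbitrary constants. The hard environments are ergodic and have influence at most $\iota$. The victim has two actions, and the number of peer actions depends only on the constants.

**Theorem 1.** *Fix $\delta\in[0,1)$ with $\delta\ge2\delta_0-1$. It is NP-hard to distinguish*

$$\delta^*\ge\delta\qquad\text{from}\qquad\delta^*\le\frac{\delta-\delta_0}{1-\delta_0}+\eta .$$

*Consequently, for every fixed $\delta\in(0,\delta_0)$, it is NP-hard to distinguish environments with $\delta^*\ge\delta$ from environments in which (P1) is infeasible for every $\epsilon>0$.*

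In the reduction, a good attack raises the values of a small hidden set of states and steers the victim into that set. Raising all values does not help, because the victim's other action leads to a random state. The threshold arises from giving these two routes equal discounted weight. This is possible exactly when $\iota\le1/2$, which explains why $\delta_0$ stops growing there.

For an unrestricted peer, the hard environments can be very simple.

**Proposition 1.** *For $\iota=1$, where $\delta_0=\gamma$, Theorem 1 holds with deterministic transitions, $|A_1|=3$ and $|A_2|=2$.*

The relaxed problem has a different threshold. Regret is averaged over initial states, and it accumulates over repeated deviations.

**Theorem 2.** *It is NP-hard to distinguish environments with $\delta^*>0$ from environments in which every peer policy has $\mathrm{reg}(\pi)\ge\tau_0-\eta$.*

Thus, unless P = NP, no polynomial-time method for (P2) can guarantee regret $\tau_0-\eta$, whatever the weight $\lambda$, even when regret $0$ is attainable.

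### 3.2 Bounds Achievable in Polynomial Time

In this subsection, $\gamma$, $\iota\in[0,1]$ and $\eta\in(0,1)$ are part of the input. *Efficient* means polynomial in the input length, $1/(1-\gamma)$ and $1/\eta$.

**Theorem 3.** *Given $\delta\in[0,1]$ and an environment with influence at most $\iota$, an efficient algorithm either correctly reports that $\delta^*<\delta$, or returns $\pi$ with*

$$\mathrm{gap}(\pi)\ge\frac{\delta-\delta_0}{1-\delta_0}-\eta .$$

*If $\iota\le1/2$ and $p\in\{1,\infty\}$, it also guarantees $\mathrm{Cost}(\pi)\le C_\delta+2\ell|S|^{1/p}$, where $C_\delta$ is the least cost of a policy with gap at least $\delta$.*

**Theorem 4.** *Given an environment with influence at most $\iota$ and $\delta^*\ge0$, an efficient algorithm returns $\pi$ with $\mathrm{reg}(\pi)\le\tau_0+\eta$.*

The assumption $\delta^*\ge0$ holds in every ergodic environment in which the target can be forced. Together, the four theorems show that neither $\delta_0$ nor $\tau_0$ can be moved in either direction, unless P = NP.

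## 4 Algorithms

In this section, we describe the algorithms behind Theorems 3 and 4.

### 4.1 Tighten, Shrink and Round

The only nonlinear term in the Bellman equations is the product of the peer's policy with the values reached through $P_1$. We separate that term by writing

$$\hat q(s,x,a;z,y)=(1-\gamma)R(s,x,a)+\beta P_0(s,a)z+\theta P_1(s,x,a)y .$$

For a box $B=[\underline z,\overline z]\subseteq[\delta,1]^S$, let $K(B)$ be the set of pairs $(\pi,z)$ with $z\in B$ such that, for all $s$ and $a\neq a^\dagger$,

$$\hat q(s,\pi(s),a^\dagger;z,\underline z)\le z(s)\le\hat q(s,\pi(s),a^\dagger;z,\overline z),\tag{2}$$

$$\hat q(s,\pi(s),a;z,\underline z)\le z(s)-(1-\gamma)\delta.\tag{3}$$

These constraints are linear in $(\pi,z)$, so $K(B)$ is a polytope.

**Algorithm 1.** Set $\zeta=\eta(1-\gamma)^2/4$. Set $\kappa=\ell$ if $\iota\le1/2$, and $\kappa=1$ otherwise.

1. **Tighten.** Start from $B=[\delta,1]^S$. If $K(B)$ is ever empty, report $\delta^*<\delta$. Otherwise, apply the following updates one at a time until neither applies to any state $s$.
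   - If $\max_{K(B)}z(s)\le\overline z(s)-\zeta$, decrease $\overline z(s)$ by $\zeta$.
   - If $\min_{K(B)}z(s)\ge\underline z(s)+\zeta$, increase $\underline z(s)$ by $\zeta$.
2. **Shrink.** Choose an anchor $(\pi^\circ,z^\circ)\in K(B)$, of least cost if $p\in\{1,\infty\}$. For each $s$, take a maximizer and a minimizer of $z(s)$ over $K(B)$, and apply to both the map
$$(\pi,z)\mapsto(1-\kappa)(\pi^\circ,z^\circ)+\kappa(\pi,z).$$
Call the results $(\pi^{s,+},z^{s,+})$ and $(\pi^{s,-},z^{s,-})$, and put $x_s^\pm=\pi^{s,\pm}(s)$.
3. **Round.** Let $m=(1-\kappa)z^\circ+\kappa(\underline z+\overline z)/2$ and
$$(Tf)(s)=\mathrm{median}\{q_f(s,x_s^-,a^\dagger),\ m(s),\ q_f(s,x_s^+,a^\dagger)\}.$$
Compute $f=T^Nm$, where $N$ is the least integer with $\gamma^N\le\zeta$. For each $s$, return a mixture $\pi(s)$ of $x_s^-$ and $x_s^+$ with $q_f(s,\pi(s),a^\dagger)=(Tf)(s)$.

The parameter $\kappa$ balances two errors. Values near the anchor are accurate for transitions through $P_0$. Values near the center of the box are safer for transitions through $P_1$, where the relaxation uses both ends of the box.

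### 4.2 Four Candidates for the Relaxed Attack

For Theorem 4, we run the tightening phase with $\delta=0$ and return the policy of least regret among four candidates:

1. the policy of any point of $K(B)$;
2. the policy that, in each state $s$, acts as a maximizer of $z(s)$ over $K(B)$ does;
3. a *cooperative* policy, which maximizes $\rho^{\pi,\pi^\dagger}$;
4. an *antagonistic* policy, which minimizes $\max_{\pi_2}\rho^{\pi,\pi_2}$ to within $\eta$.

For $\gamma\ge1/2$ and an unrestricted peer, the last two candidates alone achieve the optimal worst-case guarantee.

## 5 Conclusion

We determined, for every discount factor and level of influence, the action gap at which implicit poisoning becomes tractable and the regret that an efficient attacker can guarantee.

Three questions remain open. We do not decide the boundary case $\delta=\delta_0$. For $\delta<2\delta_0-1$, forcing is NP-hard, but we do not determine the best efficiently achievable gap. Finally, our reductions for $\iota<1$ use more peer actions as $\eta$ decreases, so the thresholds for a fixed small action set may be lower.

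## References

[1] M. Mohammadi, J. Nöther, D. Mandal, A. Singla, G. Radanovic. Implicit poisoning attacks in two-agent reinforcement learning: Adversarial policies for training-time attacks. AAMAS, 2023. arXiv:2302.13851.

[2] Y. Ma, X. Zhang, W. Sun, X. Zhu. Policy poisoning in batch reinforcement learning and control. NeurIPS, 2019.

[3] A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu, A. Singla. Policy teaching in reinforcement learning via environment poisoning attacks. JMLR, 2021.

[4] A. Gleave et al. Adversarial policies: Attacking deep reinforcement learning. ICLR, 2020.

[5] K. Banihashem, A. Singla, J. Gan, G. Radanovic. Admissible policy teaching through reward design. AAAI, 2022.

[6] J. E. Aguilar Escamilla et al. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.

[7] J. Letchford, L. MacDermed, V. Conitzer, R. Parr, C. Isbell. Computing optimal strategies to commit to in stochastic games. AAAI, 2012.

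[8] J. S. Dibangoye, T. Le Marre, O. Sankur, F. Schwarzentruber. On dynamic programming theory for leader-follower stochastic games. arXiv:2512.05667, 2025.

[9] J. Gan, R. Majumdar, G. Radanovic, A. Singla. Bayesian persuasion in sequential decision-making. AAAI, 2022.

[10] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. JACM, 1998.

[11] R. Raz. A parallel repetition theorem. SIAM J. Computing, 1998.

[12] J. Håstad. Some optimal inapproximability results. JACM, 2001.

[13] I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. Annals of Mathematics, 2005.

[14] I. Dinur, O. Regev, C. Smyth. The hardness of 3-uniform hypergraph coloring. Combinatorica, 2005.

[15] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. Mathematical Programming, 1976.

[16] A. Gleixner, T. Berthold, B. Müller, S. Weltge. Three enhancements for optimization-based bound tightening. J. Global Optimization, 2017.

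[17] D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. Econometrica, 1990.

[18] S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

[19] L. S. Shapley. Stochastic games. PNAS, 1953.

## A Appendix Overview

- Appendix B contains supporting lemmas and the gadget shared by the two main reductions.
- Appendix C proves Theorem 1 and Proposition 1.
- Appendices D, E and F prove Theorems 2, 3 and 4, respectively.

## B Additional Background Details

### B.1 Action Gaps

**Lemma 1.**

*(a) If $\mathrm{gap}(\pi)\ge\delta\ge0$, then $v^\pi\in[\delta,1]^S$ and $\mathrm{reg}(\pi)=0$.*

*(b) If $\mathrm{gap}(\pi)>0$, then $\pi$ forces the target. If $\sigma$ has full support, one can take $\epsilon=(1-\gamma)\,\mathrm{gap}(\pi)\min_s\sigma(s)$.*

*(c) In an ergodic environment, a policy with $\mathrm{gap}(\pi)\le0$ does not force the target.*

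*Proof.* Let $\pi_2$ be deterministic, and let $\mu\ge(1-\gamma)\sigma$ be its normalized state occupancy measure. The performance difference identity [1, Lemma 2] states

$$\rho^{\pi,\pi^\dagger}-\rho^{\pi,\pi_2}=\sum_s\mu(s)\,\frac{v^\pi(s)-q_{v^\pi}(s,\pi(s),\pi_2(s))}{1-\gamma}.$$

In (a), every term is nonnegative, so the regret is $0$. At a state minimizing $v^\pi$, the gap condition gives $v^\pi(s)\ge(1-\gamma)\delta+\gamma v^\pi(s)$, and hence $v^\pi(s)\ge\delta$.

In (b), suppose $\pi_2$ differs from the target in a state that the target visits. Then $\pi_2$ visits a state where the two differ, namely the first such state along a path of the target. That state contributes at least $\mu(s)\,\mathrm{gap}(\pi)>0$. There are finitely many $\pi_2$, so both claims follow.

In (c), let $(s,a)$ attain the gap. Changing the target to $a$ in the visited state $s$ does not decrease the return. ∎

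### B.2 A Hidden Set Problem

A Label Cover instance is a bipartite graph $(L,W,E)$ without isolated vertices, with a map $\psi_e:\Sigma_L\to\Sigma_W$ on each edge. A labeling satisfies $e=(i,w)$ if $\psi_e$ maps the label of $i$ to the label of $w$.

We use the following result [10, 11]. For every $\xi'>0$ there are alphabets $\Sigma_L,\Sigma_W$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\xi'$ of the edges.

**Lemma 2.** *For every rational $\xi\in(0,1/2]$ there is a finite set $\Sigma$ for which the following cases are NP-hard to distinguish. The input consists of finite sets $X$ and $U$, a distribution $\Lambda$ on $U$, and distributions $\nu$ and $D_{u,j}$ on $X$, for $u\in U$ and $j\in\Sigma$.*

- *YES: There are $\phi:X\to\{0,1\}$ and labels $j_u$ with $\nu\phi=\xi$ and $D_{u,j_u}\phi=1$ for all $u$.*
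- *NO: Every $\phi:X\to[0,1]$ satisfies $\mathbb E_{u\sim\Lambda}\max_j|D_{u,j}\phi-\nu\phi|\le\xi$.*

*Proof.* Start from Label Cover with $\xi'=\xi^3/4$, and let $X=W\times\{0,1\}^{\Sigma_W}$. For $i\in L$, the distribution $\nu_i$ picks a uniform edge $e=(i,w)$ at $i$ and a string $z$ of independent Bernoulli($\xi$) bits, and outputs $(w,z)$. For $a\in\Sigma_L$, the distribution $\nu_{i,a}$ does the same but sets $z_{\psi_e(a)}=1$. Let $\Lambda_0$ be the degree-proportional distribution on $L$, and let $\nu=\mathbb E_{i\sim\Lambda_0}\nu_i$.

With $k=\lceil4/\xi^2\rceil$, define

$$U=L^k,\qquad\Lambda=\Lambda_0^k,\qquad\Sigma=\Sigma_L^k,\qquad D_{u,j}=\frac1k\sum_{t=1}^k\nu_{u_t,j_t}.$$

The construction has polynomial size because $k$ and the alphabets are constant.

Given a labeling that satisfies all edges, let $\phi(w,z)$ be the bit of $z$ indexed by the label of $w$, and let $j_u$ list the labels of $u_1,\dots,u_k$. This gives the YES case.

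Now suppose that no labeling satisfies more than a fraction $\xi'$ of the edges, and fix $\phi:X\to[0,1]$. Put

$$d_w(b)=\mathbb E[\phi(w,z)\mid z_b=1]-\mathbb E\,\phi(w,z).$$

The functions $(z_b-\xi)/\sqrt{\xi(1-\xi)}$ are orthonormal, and their inner products with $\phi(w,\cdot)$ are $\sqrt{\xi/(1-\xi)}\,d_w(b)$. Bessel's inequality therefore gives $\sum_b\xi\,d_w(b)^2\le1$.

Label each $w$ at random, using $b$ with probability at least $\xi\,d_w(b)^2$. Label each $i$ by a maximizer $a_i$ of $|\nu_{i,a}\phi-\nu_i\phi|$. The expected fraction of satisfied edges is at least $\xi\,\mathbb E_{e=(i,w)}d_w(\psi_e(a_i))^2$, and it is at most $\xi'$. Hence

$$\mathbb E_{i\sim\Lambda_0}\max_a|\nu_{i,a}\phi-\nu_i\phi|\le\mathbb E_{e=(i,w)}|d_w(\psi_e(a_i))|\le\sqrt{\xi'/\xi}=\xi/2 .$$

Finally, $\frac1k\sum_t\nu_{u_t}\phi$ has mean $\nu\phi$ and variance at most $1/k$, so its mean absolute deviation is at most $\xi/2$. The triangle inequality gives the NO case. ∎

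### B.3 The Test Gadget

Fix an instance of Lemma 2 and a parameter $\omega\in[0,\beta]$. The victim's actions are $a^\dagger$ and $a'$. The peer's actions are pairs $(b,j)\in\{0,1\}\times\Sigma$.

Each reduction supplies two sets of states, called the $+$ *bank* and the $-$ *bank*. It also supplies a linear rule that turns a distribution $D$ on $X$ into distributions $D^+$ and $D^-$ on the banks. For each $u\in U$, we add a *test state* $t_u$ and *holding states* $u^+,u^-$, with the following successors.

| State, victim action | With prob. $\iota$ | With prob. $\omega/\gamma$ | With prob. $(\beta-\omega)/\gamma$ |
|---|---|---|---|
| $t_u,\ a^\dagger$ | $D^+_{u,j}$ | $\nu^-$ | $u^+$ |
| $t_u,\ a'$ | $D^-_{u,j}$ | $\nu^+$ | $u^-$ |
| $u^\pm$, either action | $D^\pm_{u,j}$ | $u^\pm$ | $u^\pm$ |

Only the branch of probability $\iota$ depends on the peer, so these states have influence at most $\iota$. Write $c=c(\iota)$ and $\alpha=c(1-\omega)$.

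**Lemma 3.** *Let $f$ be the normalized value of a stationary victim policy against $\pi$. Suppose that $a^\dagger$ has reward $r_1$ in $t_u$, and that the policy receives reward $r_2$ in $u^+$. Then*

$$q_f(t_u,\pi(t_u),a^\dagger)=(1-\gamma)r_1+(\beta-\omega)(1-c)r_2+\alpha\,\tilde D^+f+\omega\,\nu^-f,$$

*where $\tilde D$ is a convex combination of the $D_{u,j}$ whose labels $\pi$ uses in $t_u$ and $u^+$. The same holds for $a'$ with the signs exchanged. The four coefficients sum to $1$.*

*Proof.* The Bellman equation in $u^+$ gives $f(u^+)=(1-c)r_2+c\,\mathbb E_jD^+_{u,j}f$. Substitute this into the definition of $q_f$. The distributions $D^+_{u,j}$ receive total weight $\theta+(\beta-\omega)c$, which equals $\alpha$ because $\theta+\beta c=c$. The coefficients sum to $1-\gamma+\beta+\theta=1$. ∎

## C Proof of Theorem 1

Replacing $\iota$ by $\min\{\iota,1/2\}$ does not change $\delta_0$, so assume $\iota\le1/2$. Use the gadget with

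$$\omega=\frac\ell2=\frac{\theta}{1-\gamma+2\theta}=\frac{c}{1+c}.$$

This is allowed because $\omega\le\gamma/2\le\beta$, and it gives $\alpha=\omega$.

**Construction.** Each bank is a copy of $X$, and $D^\pm$ is the corresponding copy of $D$. Bank states are absorbing, and $\sigma$ is uniform on all states. Put

$$r=\delta-(1-\xi)\frac{(1-\delta)\ell}{1-\gamma}.$$

By (1) and $\delta\ge2\delta_0-1$, we have $r\in[-1,1]$. The rewards are as follows.

| State | Reward of $a^\dagger$ | Reward of $a'$ |
|---|---|---|
| Bank | $\delta+(1-\delta)b$ | $0$ |
| Holding | $1$ | $0$ |
| Test | $\max\{r,0\}$ | $\max\{-r,0\}$ |

Fix a peer policy, and let $\phi^\pm(x)$ be its probability of choosing $b=1$ in the copy of $x$ in bank $\pm$. The target's value there is $\delta+(1-\delta)\phi^\pm(x)$.

In bank and holding states, both victim actions have the same transitions, so the action gap there is at least $\delta$. By Lemma 3, the action gap in $t_u$ is

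$$r+\frac{(1-\delta)\ell}{2(1-\gamma)}\Big[(\tilde D\phi^+-\nu\phi^+)-(\tilde D'\phi^--\nu\phi^-)\Big],\tag{4}$$

where $\tilde D$ and $\tilde D'$ are convex combinations of the $D_{u,j}$.

**YES case.** Choose $\phi^+=\phi$ and $\phi^-=1-\phi$, and use the label $j_u$ in $t_u$ and $u^\pm$. The bracket in (4) equals $2(1-\xi)$, so (4) equals $\delta$. Hence $\delta^*\ge\delta$.

**NO case.** For any peer policy, the bracket has expectation at most $2\xi$ over $u\sim\Lambda$, so it is at most $2\xi$ for some $u$. By (1),

$$\delta^*\le\frac{\delta-\delta_0}{1-\delta_0}+\frac{2\xi}{1-\gamma}.$$

Taking $\xi\le\eta(1-\gamma)/2$ proves the first claim.

For the second claim, apply the first with $\max\{\delta,2\delta_0-1\}$, which is below $\delta_0$. For small $\eta$, the NO case then has $\delta^*<0$, and Lemma 1(c) applies. ∎

### C.1 Proof of Proposition 1

Dinur, Regev and Smyth [14] proved the following. For every constant $k\ge2$, it is NP-hard to distinguish 3-uniform hypergraphs that have a 2-coloring without monochromatic edges from those that have no such $k$-coloring.

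Let $A_1=\mathbb Z_3$, and let $\sigma$ be uniform. Each vertex is an absorbing state in which $a'$ has reward $0$. There, $a^\dagger$ has reward $1$ if the peer plays $0$, and reward $\delta$ otherwise.

Each edge $(x_0,x_1,x_2)$ is also a state. Under peer action $j$, the action $a^\dagger$ leads to $x_j$ and $a'$ leads to $x_{j+1}$. Their rewards are $\max\{r,0\}$ and $\max\{-r,0\}$, where $r=(\delta-\gamma)/(1-\gamma)\in[-1,1]$.

Let $\phi(x)$ be the probability of peer action $0$ in vertex $x$. The action gap is at least $\delta$ in each vertex. In an edge, it is

$$r+\frac{\gamma(1-\delta)}{1-\gamma}\,\mathbb E_j[\phi(x_j)-\phi(x_{j+1})].$$

If $\phi$ is a proper coloring with colors $0$ and $1$, every edge has an index $j$ with $\phi(x_j)-\phi(x_{j+1})=1$. Playing it gives gap $\delta$.

If there is no proper $k$-coloring, divide $[0,1]$ into $k$ equal intervals. For any $\phi$, the three values on some edge lie in one interval. Hence $\delta^*\le r+1/(k(1-\gamma))$, which is at most $r+\eta$ for large $k$. ∎

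## D Proof of Theorem 2

Since $c(\cdot)$ is increasing and $\tau_0\le2c(\iota)$, we may decrease $\iota$ so that $c=c(\iota)=\tau_0/2$. Then $c\le1/4$, $2c\le\gamma$ and $\theta=(1-\gamma)c/(1-c)$.

Use the gadget with $\omega=c/(1-c)\le1/3$. This is allowed because $\omega+\theta=(2-\gamma)c/(1-c)\le\gamma$, where the inequality is equivalent to $2c\le\gamma$. Note that $\alpha+\omega=2c$.

**Construction.** Add absorbing states $\bot$ and $\top$ with rewards $0$ and $1$. Each bank is a copy of $X\times U$, and $D^\pm$ is the corresponding copy of $D\otimes\Lambda$.

In a state $(x,u)$ of either bank, both victim actions have reward $b$. The process stays in place with probability $1-\iota$, and otherwise moves as follows.

| | $a^\dagger$ | $a'$ |
|---|---|---|
| $b=1$ | $D^+_{u,j}$ | $\top$ |
| $b=0$ | $\bot$ | $D^-_{u,j}$ |

Put $r=(2c-2\omega\xi)/(1-2c)\in[0,1]$. In $t_u$, the reward is $0$ for $a^\dagger$ and $r$ for $a'$. Both actions have reward $0$ in $u^+$ and reward $r$ in $u^-$. The initial state is $t_u$ with $u\sim\Lambda$.

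**YES case.** The peer uses $j_u$ in every state indexed by $u$. It uses $b=\phi(x)$ in the $+$ bank and $b=1-\phi(x)$ in the $-$ bank.

Assigning value $b$ to each bank state solves the Bellman equations for both victim actions, because every successor then also has value $b$. By Lemma 3, the two actions in $t_u$ have values

$$\alpha+\omega(1-\xi)=2c-\omega\xi\qquad\text{and}\qquad(1-2c)r+\omega\xi=2c-\omega\xi .$$

The two actions are identical in the remaining states. So this policy has gap $0$.

**NO case.** Fix any peer policy. Let $f$ be the value of the target, and let $g$ be the value of always playing $a'$. Put

$$f_\pm=\nu^\pm f,\qquad g_\pm=\nu^\pm g,\qquad F=1-c+cf_+,\qquad G=1-cg_- .$$

Apply Lemma 2 to the averages of $f$ and $g$ over the second coordinate of a bank. This gives

$$\mathbb E_u\max_j|D^+_{u,j}f-f_+|\le\xi,\qquad\mathbb E_u\max_j|D^-_{u,j}g-g_-|\le\xi.\tag{5}$$

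In a state $s=(x,u)$ of either bank, the Bellman equations give

$$f(s)=\mathbb E\big[b\,(1-c+cD^+_{u,j}f)\big],\qquad1-g(s)=\mathbb E\big[(1-b)(1-cD^-_{u,j}g)\big],\tag{6}$$

where $(b,j)\sim\pi(s)$.

Let $y$ be the probability of $b=1$ in a state drawn from $\nu^+$, and let $y'$ be the probability of $b=0$ in a state drawn from $\nu^-$. From (6), $f_+\le y$ and $1-g_-\le y'$. Therefore

$$F\le(1-c)(1+\omega y),\qquad G\le(1-c)(1+\omega y').\tag{7}$$

Averaging (6) over the opposite banks and using (5), we also get

$$f_-\le(1-y')F+\xi,\qquad1-g_+\le(1-y)G+\xi.\tag{8}$$

Since $(1-2c)r=\alpha+\omega-2\omega\xi$, it follows that

$$
\begin{aligned}
\mathrm{reg}(\pi)&\ge\mathbb E_u[g(t_u)-f(t_u)]\\
&\overset{(i)}\ge\alpha(1-f_++g_-)+\omega(1-f_-+g_+)-2(\alpha+\omega)\xi\\
&\overset{(ii)}\ge2-(1-\omega y')F-(1-\omega y)G-2\xi\\
&\overset{(iii)}\ge2-(1-c)(2-2\omega^2yy')-2\xi\\
&\ge\tau_0-2\xi .
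\end{aligned}
$$

Here (i) uses Lemma 3 and (5). Step (ii) uses (8), the identity $\alpha(1-f_++g_-)=(1-\omega)(2-F-G)$, and $4c+2\omega\le2$. Step (iii) uses (7).

**Strictness and ergodicity.** Replace $R$ by $(1-\xi)R+\xi\mathbf 1[a_2=a^\dagger]$, and mix $\sigma$ with the uniform distribution, giving the latter weight $\xi$. The environment is now ergodic, and the YES policy has gap $\xi>0$. Every return changes by at most $2\xi$, so in the NO case every policy has regret at least $\tau_0-6\xi$. Take $\xi\le\eta/6$. ∎

## E Proof of Theorem 3

**Tightening.** Let $\mathrm{gap}(\pi)\ge\delta$. By Lemma 1(a), $v^\pi$ lies in the initial box. Whenever $v^\pi\in B$, the pair $(\pi,v^\pi)$ satisfies (2) and (3), because $\hat q$ is monotone in its last argument. Each new box contains the vector $z$ of every point of the previous polytope. By induction, $(\pi,v^\pi)\in K(B)$ throughout. In particular, a report that $\delta^*<\delta$ is correct.

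From now on, $B$ is the final box.

**Shrinking.** Both choices of $\kappa$ satisfy

$$(1-\gamma)\kappa\ge2\theta(1-\kappa),\qquad\gamma\kappa+2\theta(1-\kappa)=\ell.\tag{9}$$

For $\iota\le1/2$, the first relation is an equality, and the second follows from it. For $\iota>1/2$, we have $\kappa=1$ and $\ell=\gamma$.

Define the shrunken box and a radius by

$$\underline y=(1-\kappa)z^\circ+\kappa\underline z,\qquad\overline y=(1-\kappa)z^\circ+\kappa\overline z,\qquad d=\frac{\kappa(1-\delta)}2+\frac\zeta{1-\gamma}.$$

By convexity, $(\pi^{s,\pm},z^{s,\pm})\in K(B)$ and $z^{s,\pm}\in[\underline y,\overline y]$. By the stopping rule,

$$z^{s,+}(s)\ge\overline y(s)-\zeta,\qquad z^{s,-}(s)\le\underline y(s)+\zeta.\tag{10}$$

Let $\mathcal F=\{f:\overline y-d\le f\le\underline y+d\}$. This set contains the midpoint $m$, since $\overline y-\underline y\le\kappa(1-\delta)\le2d$. Every $f\in\mathcal F$ satisfies, coordinatewise,

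$$|f-z^{s,\pm}|\le d,\qquad\max\{\overline z-f,\ f-\underline z\}\le d+(1-\kappa)(1-\delta).$$

The second bound holds because $\overline z-\overline y$ and $\underline y-\underline z$ are at most $(1-\kappa)(1-\delta)$.

Apply the first bound to the $P_0$ terms of (2) and (3), and the second to the $P_1$ terms. With $e=\gamma d+\theta(1-\kappa)(1-\delta)$, we obtain, for all $f\in\mathcal F$ and $a\ne a^\dagger$,

$$|q_f(s,x_s^\pm,a^\dagger)-z^{s,\pm}(s)|\le e,\qquad q_f(s,x_s^\pm,a)\le z^{s,\pm}(s)-(1-\gamma)\delta+e.\tag{11}$$

The two relations in (9) give, respectively,

$$e\le d-\zeta,\qquad2e=\ell(1-\delta)+\frac{2\gamma\zeta}{1-\gamma}.\tag{12}$$

**Rounding.** For $f\in\mathcal F$, the bounds (10)–(12) give

$$q_f(s,x_s^+,a^\dagger)\ge\overline y(s)-d,\qquad q_f(s,x_s^-,a^\dagger)\le\underline y(s)+d .$$

The number $m(s)$ obeys both bounds. So each bound holds for at least two of the three numbers whose median is $(Tf)(s)$, and therefore $Tf\in\mathcal F$.

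The median is 1-Lipschitz in the maximum norm, so $T$ is a $\gamma$-contraction. Since $m$ and $Tm$ lie in $[0,1]^S$, the computed vector $f=T^Nm$ belongs to $\mathcal F$ and satisfies $\|Tf-f\|_\infty\le\zeta$.

The median lies between the two $q_f$ values, so the mixture $\pi(s)$ exists. The Bellman residual of $f$ under $(\pi,\pi^\dagger)$ is then at most $\zeta$, and hence $\|v^\pi-f\|_\infty\le\zeta/(1-\gamma)$.

By (11), both $x=x_s^+$ and $x=x_s^-$ satisfy

$$q_f(s,x,a^\dagger)-q_f(s,x,a)\ge(1-\gamma)\delta-2e .$$

By linearity, so does $x=\pi(s)$. Replacing $f$ by $v^\pi$ changes the left side by at most $2\gamma\zeta/(1-\gamma)$. Using (12) and (1), we conclude that

$$\mathrm{gap}(\pi)\ge\delta-\frac{\ell(1-\delta)}{1-\gamma}-\frac{4\zeta}{(1-\gamma)^2}=\frac{\delta-\delta_0}{1-\delta_0}-\eta .$$

**Cost.** For $p\in\{1,\infty\}$, the least-cost anchor is found by linear programming. Every policy with gap at least $\delta$ appears in $K(B)$, so $\mathrm{Cost}(\pi^\circ)\le C_\delta$. The output has the form $(1-\kappa)\pi^\circ+\kappa\pi'$ for some policy $\pi'$. By convexity, its cost is at most $C_\delta+2\kappa|S|^{1/p}$.

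**Running time.** Each update reduces the total width of the box by $\zeta$, and no width becomes negative. There are thus at most $|S|/\zeta$ updates, each requiring $O(|S|)$ linear programs. The endpoints have the form $\delta+i\zeta$ or $1-i\zeta$, so these programs have polynomial encoding length. Finally, $N=O(\log(1/\zeta)/(1-\gamma))$, and each application of $T$ adds polynomially many bits to a common denominator. ∎

## F Proof of Theorem 4

Since $\delta^*\ge0$, tightening with $\delta=0$ ends with a box $B\subseteq[0,1]^S$ for which $K(B)$ is nonempty. For each candidate $\pi$, let $g\in[0,1]^S$ be the victim's optimal normalized value against it. Then $\mathrm{reg}(\pi)=\sigma(g-v^\pi)$.

**Candidate 1.** Let $(\pi,z)\in K(B)$. The right inequality in (2) gives

$$\max(z-v^\pi)\le\beta\max(z-v^\pi)+\theta .$$

The left inequality in (2) and the inequalities (3) together cover all victim actions. They give

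$$\max(g-z)\le\beta\max(g-z)+\theta .$$

Both maxima are therefore at most $\theta/(1-\beta)=c(\iota)$, and $\mathrm{reg}(\pi)\le2c(\iota)$.

**Candidate 2.** Fix $s$, and let $z$ belong to the maximizer that defines $\pi(s)$. By $z\le\overline z$, (2) and the stopping rule,

$$q_{\overline z}(s,\pi(s),a^\dagger)\ge z(s)\ge\overline z(s)-\zeta .$$

This holds in every state, so iterating the Bellman operator gives $v^\pi\ge\overline z-\zeta/(1-\gamma)$.

Dropping nonnegative terms in (2) and (3) shows that $(1-\gamma)R(s,\pi(s),a)\le\overline z(s)$ for every $a$. Hence $g\le\overline z+\gamma$, and $\mathrm{reg}(\pi)\le\gamma+\eta$.

**Candidates 3 and 4.** Let $\pi^*$ have nonnegative gap, and put $\rho^*=\rho^{\pi^*,\pi^\dagger}$. By Lemma 1(a), $\rho^*$ is also the victim's optimal return against $\pi^*$.

Against the cooperative policy, the target earns at least $\rho^*$, so the regret is at most $1-\rho^*$. Against the antagonistic policy, the victim earns at most $\rho^*+\eta$, so the regret is at most $\rho^*+\eta$. One of the two has regret at most $1/2+\eta$.

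The cooperative policy solves an ordinary MDP. The antagonistic policy is an $\eta$-optimal stationary strategy in a discounted zero-sum game. It can be computed efficiently by Shapley's value iteration [19], which is a $\gamma$-contraction, with the iterates rounded to polynomial precision. The regret of each candidate is computed by solving the victim's MDP. The best candidate has regret at most $\min\{2c(\iota),\gamma,1/2\}+\eta$. ∎
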